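# Fresh Random Directions Limit Zeroth-Order Variance Reduction to $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods for finite sums often see their data only through a two-point gradient estimator whose direction is drawn anew at each call. We ask how much variance reduction this estimator can support, whatever is done with its output. Consider $n$ nonconvex $L$-smooth components in high dimension $d$, with gradient variance $\sigma^2$ and initial gap $\Delta$. If calls are spread over the components, as under uniform sampling or cyclic passes, we prove that the optimal number of function queries for finding an $\epsilon$-stationary point is
$$\Theta\Big(d\,\min\Big\{\frac{\sigma^2L\Delta}{\epsilon^4},\ n+\frac{n^{2/3}L\Delta}{\epsilon^2}\Big\}\Big).$$
The lower bound allows unlimited memory, exact arithmetic and arbitrary query points, and it loses no logarithm. Using each direction twice lowers $n^{2/3}$ to $n^{1/2}$. Thus the SVRG exponent $2/3$, which is suboptimal for unrestricted queries, is the exact information limit of this estimator.

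## 1 Introduction

A ZO method for a finite sum faces two sources of variance: the sampled component and the sampled direction. Liu et al. [1] combined stochastic variance reduced gradient (SVRG) with a two-point random gradient estimator, RandGradEst. Their bound for ZO-SVRG after $K$ iterations with mini-batch size $b$ is $O(d/K+1/b)$, and they conjectured that its dependence on $K$ and $b$ could be optimal.

Later methods removed the $1/b$ term. Those modelled on SVRG or SAGA use $O(dn^{2/3}/\epsilon^2)$ queries [2, 3, 4], and recursive methods use $O(d\sqrt n/\epsilon^2)$ [2, 5]. The recursive methods ask something extra of the black box: they evaluate one component along the *same* direction at two iterates. RandGradEst with a newly drawn direction does not provide this.

We therefore ask: **what is the best that any algorithm can do with RandGradEst, if every call draws a fresh direction?** An algorithm could store every answer and fit a model of every component. It is not evident that this must fall short of the recursive rate.

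**Contributions.** We determine the optimal query complexity up to constants for algorithms that do not dwell on one component. The main result is the lower bound, Theorem 1. To our knowledge it is the first lower bound of order $n^{2/3}$ for nonconvex finite sums that restricts neither the update rule nor the memory. It confirms the conjecture of [1] at the point where the two error terms meet (Corollary 1). Variants of known methods match it (Theorem 2). They beat it by a factor of up to $n^{1/6}$ once either restriction is lifted (Theorem 3).

## 2 Related work

ZO stochastic gradient descent (ZO-SGD) uses $O(d\sigma^2L\Delta/\epsilon^4)$ queries [6]. The exponent $2/3$ goes back to nonconvex SVRG [7, 8]. Ji et al. [2] and Rando et al. [3] obtained it in the ZO setting. The ZIVR method of Zhang and Tang [4] obtains it from a table of gradient estimates, and our matching algorithm is a variant of theirs. The exponent $1/2$ is due to SPIDER [5]. We claim no novelty for these upper rates.

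With component gradients, $\sqrt n$ is optimal under average smoothness [5, 9] and under individual smoothness [10]. Arjevani et al. [11] study an oracle that hides the component index. In our model the index is visible and is chosen by the algorithm.

For ZO oracles, Duchi et al. [12] showed that a factor $d$ is necessary in convex problems. The closest lower bound is that of Xia and Yuan [13]. They prove $\Omega(d/\epsilon^4)$ for stochastic nonconvex problems with unrestricted queries, a smooth objective and Lipschitz samples. Their bound does not address a prescribed number of components.

Our construction hides a chain of stages behind random vectors, an idea from [14, 15, 16]. Like [13], it attaches a high-dimensional estimation task to each stage and masks the task with Gaussian fields. The new ingredients are masks that are renewed every $n^{1/3}$ stages at hidden locations, and a proof that fresh directions cannot cancel them.

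## 3 Preliminaries

We minimize $f(x)=\frac1n\sum_{i=1}^n f_i(x)$ over $\mathbb R^d$, where $d\ge2$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 3.1 Assumptions

**A1:** Each $\nabla f_i$ is $L$-Lipschitz.

**A2:** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**A3:** $f(0)-\inf f\le\Delta$.

A1 and A2 are the assumptions of [1].

### 3.2 ZO gradient estimation

Fix a smoothing parameter $\mu\ge0$. A *probe* of component $i$ at $x$ along a unit vector $u$ returns
$$Y(i,x,u)=\frac{f_i(x+\mu u)-f_i(x)}{\mu},$$
read as $\langle\nabla f_i(x),u\rangle$ when $\mu=0$. A probe costs two function queries. RandGradEst is $dYu$, and Avg-RandGradEst averages $q$ such estimates.

**Definition 1.** A *fresh-direction algorithm* works in rounds. In each round it uses its whole history to choose a list of pairs $(i,x)$ with distinct indices $i$. Only then is a direction drawn for each pair, using new randomness. Each direction is uniform on the unit sphere, and the algorithm may choose their joint law. It receives the directions and the exact answers $Y$, and has no other access to the $f_i$.

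The directions of a round may thus be independent, as in [1], or all equal, as in MeZO [17]. We number the probes consecutively.

**Definition 2.** A run is *balanced* if no component is used more than $\alpha d$ times within any $W=\lfloor\alpha nd/4\rfloor$ or fewer consecutive probes. Here $\alpha>0$ is the small universal constant of Lemma 4.

A component may therefore receive four times its share. Cyclic passes and random reshuffling are balanced, even with $q\le\alpha d/4$ directions per visit. Uniform sampling is balanced with high probability (Appendix A.7). The model covers ZO-SGD. It covers ZO-SVRG when the two estimates in its blended gradient use separately drawn directions.

An algorithm *succeeds* if its run is balanced and its output satisfies $\|\nabla f(\bar x)\|\le\epsilon$. Let $Q^*$ be the least probe budget with which some fresh-direction algorithm succeeds with probability at least $2/3$ on every instance satisfying A1–A3. We work in the regime
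$$\sigma\ge\epsilon,\qquad L\Delta\ge C\epsilon^2,\qquad d\ge C\,\frac{L\Delta}{\epsilon^2}\log(nd),\qquad 0\le\mu\le\frac{\epsilon}{100Ld}.\tag{1}$$
The dimension condition has the same form as in [13]. The choice $\mu=1/\sqrt{dK}$ of [1] is of order $\epsilon/d$ when $K$ is of order $d/\epsilon^2$.

## 4 ZO variance reduction with fresh directions

### 4.1 Where the exponent comes from

The following calculation is only motivation. Add to each component a mask whose gradient has size $k\epsilon$. Smoothness allows a new mask to be switched on over $k$ steps of length $\epsilon/L$. While the masks are unknown, finding a descent direction costs about $dk^2$ probes.

Cancelling the mask of even one component takes about $d$ fresh probes of that component. In a balanced run this takes about $nd$ probes in total. The masks therefore last for $k$ steps if $k\cdot dk^2\le nd$. This gives $k=n^{1/3}$ and $dn^{2/3}$ probes per step.

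### 4.2 Lower bound

We first state the bound in normalized units. Put $\epsilon_0=1/2000$.

**Proposition 1.** *Let $T,k$ be positive integers with $k^2\min\{k,T\}\le n$. Suppose $d\ge CT\log(nd)$ and $0\le\mu\le1/d$. For every fresh-direction algorithm with at most $c\,dk^2T$ probes, there is an instance with $L\le C$, $\Delta\le CT$ and $\sigma\le k\epsilon_0$ on which it succeeds at accuracy $\epsilon_0$ with probability at most $1/10$.*

**Proof:** See Appendices A.1–A.6. □

Rescaling and choosing $k$ gives the main result.

**Theorem 1.** *Under (1),*
$$Q^*\ge c\,d\,\min\Big\{\frac{\sigma^2L\Delta}{\epsilon^4},\ n+\frac{n^{2/3}L\Delta}{\epsilon^2}\Big\}.$$

**Proof:** See Appendix A.6. □

In particular, no balanced fresh-direction method improves on ZO-SGD by more than a constant factor while $\epsilon\ge\sigma/n^{1/3}$. Averaging a small constant multiple of $d$ directions per visit does not change this.

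The two terms of $O(d/K+1/b)$ meet at $K=db$. At that point the rate cannot be improved with $O(b)$ probes per iteration.

**Corollary 1.** *Let $L=\Delta=\sigma=1$ and $A\ge1$. There are constants $c_A,C_A>0$ with the following property. If $b\le n^{2/3}$, $d\ge C_Ab\log(nd)$, $\mu\le c_A/(d\sqrt b)$ and $K=db$, then $Q^*>AbK$ at $\epsilon^2=c_A/b$.*

**Proof:** See Appendix A.6. □

## 5 Matching rate and acceleration

Put $\epsilon'=\epsilon/100$ and $K=\lceil L\Delta/\epsilon'^2\rceil$. The method below keeps an estimate $J_i$ of each component gradient.

**Algorithm 1.**

1. Make $2d+1$ cyclic passes at $x_0=0$. Let $J_i$ be the least-squares fit of $Y\approx\langle J_i,u\rangle$ to the probes of component $i$.
2. For $t=0,\dots,K-1$:
   - Repeat $\lceil dn^{2/3}\rceil$ times: draw $i$ and $u$ uniformly, set $r=Y(i,x_t,u)-\langle J_i,u\rangle$, record $\frac1n\sum_jJ_j+d\,ru$, and replace $J_i$ by $J_i+ru$.
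   - Let $g_t$ be the average of the recorded vectors, and set $x_{t+1}=x_t-(\epsilon'/L)\,g_t/\|g_t\|$.
3. Return a uniformly random element of $\{x_0,\dots,x_{K-1}\}$.

**Theorem 2.** *Under (1), the cheaper of Algorithm 1 and normalized mini-batch ZO-SGD matches Theorem 1 up to a constant factor.*

**Proof:** See Appendix A.7. □

Both restrictions in Theorem 1 are needed.

**Theorem 3.** *Under (1), an $\epsilon$-stationary point can be found with probability at least $2/3$ using $O(nd+d\sqrt n\,L\Delta/\epsilon^2)$ probes in either of two ways:*

*(a) by a balanced run in which each direction is used at most twice;*

*(b) by a fresh-direction algorithm that makes $O(d)$ consecutive probes of one component.*

**Proof:** See Appendix A.7. □

Table 1 summarizes the case $\sigma^2\ge n\epsilon^2$ and $L\Delta\ge\sqrt n\,\epsilon^2$.

**Table 1.** Function query complexity under different kinds of access.

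| Directions | Schedule | Queries |
|---|---|---|
| Fresh | Balanced | $\Theta(dn^{2/3}L\Delta/\epsilon^2)$ |
| Used at most twice | Balanced | $O(dn^{1/2}L\Delta/\epsilon^2)$ |
| Fresh | Unrestricted | $O(dn^{1/2}L\Delta/\epsilon^2)$ |

## 6 Conclusion

For balanced schedules, the $n^{2/3}$ rate is a property of the random gradient estimator itself. No update rule or amount of memory improves it, while a second use of each direction does. The result assumes a high dimension and a small fixed smoothing parameter. The complexity outside regime (1) is not settled here.

## References

[1] S. Liu, B. Kailkhura, P.-Y. Chen, P. Ting, S. Chang, L. Amini. Zeroth-order stochastic variance reduction for nonconvex optimization. arXiv:1805.10367.

[2] K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.

[3] M. Rando, C. Traoré, C. Molinari, L. Rosasco, S. Villa. A proximal stochastic variance reduced zeroth-order algorithm using structured finite-differences. arXiv:2506.23758.

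[4] S. Zhang, Y. Tang. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[6] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[7] S. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola. Stochastic variance reduction for nonconvex optimization. ICML, 2016.

[8] Z. Allen-Zhu, E. Hazan. Variance reduction for faster non-convex optimization. ICML, 2016.

[9] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

[10] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[11] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

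[12] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. IEEE Trans. Inf. Theory, 2015.

[13] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[14] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[17] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[18] R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.

## A Supplementary material

In A.1–A.5 we assume the hypotheses of Proposition 1. In particular, $d$ exceeds any required constant and $k^2\le n$. Fix an algorithm with at most $Q\le dk^2T$ probes, so that $Q\le d^2k^2\le nd^2$.

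For $u$ uniform on the sphere of $\mathbb R^m$, we use the standard bound $\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|^2/2m}$.

### A.1 The common part of the hard instance

Divide the stages $1,\dots,T$ into blocks of length $k$. Stage $t$ belongs to block $\ell(t)=\lceil t/k\rceil$. Split the variable as
$$x=(y,\ z,\ s_1,\dots,s_T,\ \xi_2,\dots,\xi_{\ell(T)}).$$
Here $y\in\mathbb R$, each $s_t$ and $\xi_\ell$ has $d_0=\lceil24\log(nd)\rceil$ coordinates, and $z$ has the remaining coordinates, at least $d/2$ of them.

Draw independent uniform unit vectors $w_t$, $v_t$, $e_\ell$ in the spaces of $z$, $s_t$, $\xi_\ell$, respectively. We call them *secrets*. Finding $w_t$ is the costly task of stage $t$. It exposes $v_t$, which records that the stage is complete. The secret $e_\ell$ hides the location of the masks of block $\ell$.

Fix the following smooth functions with values in $[0,1]$.

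- $\lambda$ is nonincreasing, equals $1$ on $[0,1/4]$, and vanishes on $[1/2,\infty)$.
- $\delta$ is nonincreasing, is constant near $0$, satisfies $\delta'\le-1/10$ on $[1/4,4]$, and vanishes on $[5,\infty)$.
- $\beta$ is supported in $(0,1)$, equals $1$ on $[1/4,3/4]$, and satisfies $|\beta'|\le5$.

Let $\theta(r)=(1-|r|)_+$ and $\omega(r)=(r-2)_+^2/2$. Define the *locks*
$$Z_t=\lambda(\|z-w_t\|),\qquad S_t=\lambda(\|s_t-v_t\|),\qquad A_\ell=\lambda(\|\xi_\ell/k-e_\ell\|).$$
Define the *guides* $\tilde Z_t,\tilde S_t,\tilde A_\ell$ in the same way with $\delta$ in place of $\lambda$. By convention, $S_t=1$ for integers $t\le0$, $A_1=1$, and $\tilde S_0=\tilde A_{\ell(T)+1}=0$. Set
$$\begin{aligned}F(x)={}&y-2\sum_{t\le T}S_t\int_0^y\theta(r-t)\,dr-\sum_{t=1}^TS_t\big(\tilde S_t+\tilde S_{t-1}+\tilde A_{\ell(t)+1}\big)\\&-\frac1{100}\sum_{t=1}^T\beta(y-t+1)\big(S_{t-1}A_{\ell(t)}\tilde Z_t+Z_t\tilde S_t\big)\\&+\omega(\|z\|)+\sum_{t=1}^T\omega(\|s_t\|)+k\sum_{\ell\ge2}\omega(\|\xi_\ell\|/k).\end{aligned}$$
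We call $H_t=-\frac1{100}\beta(y-t+1)S_{t-1}A_{\ell(t)}\tilde Z_t$ the *hint* of stage $t$.

**Lemma 1.** *$F$ is $C$-smooth, $F(0)\le0$, and $F(x)\ge\|x\|-CT$. If $\|\nabla F(x)\|<2\epsilon_0$, then $S_T=1$ at $x$.*

**Proof:** Locks and guides have bounded first and second derivatives, and the terms with $\omega$ are $1$-smooth. Each $s_t$ occurs in $O(1)$ terms. At a given $y$, at most one translate of $\beta$ and two translates of $\theta$ are nonzero, so $y$ and $z$ contribute $O(1)$ Hessian blocks. The $k$ terms $S_t\tilde A_\ell$ that share $\xi_\ell$ contribute $O(\sqrt k/k)$ to the mixed block and $O(k/k^2)$ to the $\xi_\ell$ block. Hence $F$ is $C$-smooth.

Every term is nonpositive at $0$. The first two terms of $F$ sum to at least $|y|-2T-1$. Together with $\omega(r)\ge r-5/2$ and $k(\ell(T)-1)\le T$, this gives the lower bound on $F$.

Now suppose $\|\nabla F(x)\|<1/1000$. Let $\zeta$ be one of $s_t$, $\xi_\ell/k$ or $z$, and let $a$ be its secret. For $z$, at most one secret is present at a given $y$. The gradient of $F$ with respect to $s_t$, $\xi_\ell$ or $z$ has the form
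$$\gamma\,\frac{\zeta-a}{\|\zeta-a\|}+(\|\zeta\|-2)_+\frac{\zeta}{\|\zeta\|},\qquad\gamma\ge\nu\,|\delta'(\|\zeta-a\|)|.$$
Here $\nu\ge0$ is the total weight with which the guide is subtracted, divided by $k$ in the case of $\xi_\ell$.

The two vectors have nonnegative inner product. The first has norm at least $\nu/10$ if $\|\zeta-a\|\in[1/4,4]$. The second has norm at least $1$ if $\|\zeta-a\|>4$. Therefore
$$\nu\ge1/100\quad\Longrightarrow\quad\text{the corresponding lock equals }1.\tag{2}$$

Let $j\ge0$ be the largest index $t\le T$ with $S_t\ge1/20$. Apply (2) to $S_j\tilde S_j$ and then repeatedly to $S_t\tilde S_{t-1}$. This gives $S_t=1$ for all $t\le j$.

Suppose $j<T$, and put $\Theta=\sum_{t\le j}\theta(y-t)=\min\{1,(j+1-y)_+\}$. The integrals with $t>j$ contribute at most $1/10$ to $|\partial_yF|$, and so do the terms with $\beta$. Hence $|1-2\Theta|<1/2$, so $y-j\in[1/4,3/4]$ and $\beta(y-j)=1$.

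Let $\ell=\ell(j+1)$. If $\ell\ge2$, all $k$ locks $S_t$ of block $\ell-1$ equal $1$, so (2) gives $A_\ell=1$. Applied to the hint, (2) then gives $Z_{j+1}=1$. Applied to $Z_{j+1}\tilde S_{j+1}$, it gives $S_{j+1}=1$. This contradicts the choice of $j$. □

### A.2 The masks

For block $\ell$ define
$$\pi_\ell(x)=\frac1k\Big(\frac{y-(\ell-\frac12)k}{4},\ \frac z{50},\ \frac32(\xi_\ell-ke_\ell)\Big),$$
omitting the last entry when $\ell=1$. A probe at $x$ *visits* block $\ell$ if $\|\pi_\ell(x)\|<1$. It is *central* for that block if $\|\pi_\ell(x)\|\le0.8$.

On the support of $H_t$ we have $\|\pi_{\ell(t)}\|^2\le(1/8)^2+(6/50)^2+(3/4)^2<0.77^2$. Since $\mu\le1/d$, the hint $H_t$ affects only probes that are central for $\ell(t)$.

**Coarse masks.** Let $\Psi$ be the Hilbert space feature map of the kernel $e^{-\|\zeta-\zeta'\|^2/2}$. Differentiating the kernel shows that $\|\Psi\|=1$, that $D\Psi$ is an isometry with range orthogonal to $\Psi$, and that $D^2\Psi$ and $D^3\Psi$ are bounded by constants as multilinear maps.

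Let $\chi$ be smooth with values in $[0,1]$, supported in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. For $\|\zeta\|<1$ put
$$h(\zeta)=\frac1{1-\|\zeta\|^2},\qquad\Xi(\zeta)=\Big(e^{-j}\chi(h(\zeta)-j)\,\Psi(j^2\zeta)\Big)_{j\ge1},$$
and put $\Xi=0$ elsewhere. Only layers with $|j-h|<1$ are nonzero. Also $\|\nabla h\|\le2h^2$ and $\|\nabla^2h\|\le10h^3$. With $\varsigma=h^2e^{-h}$, it follows that
$$c\,\varsigma\|v\|\le\|D\Xi\,v\|\le C\varsigma\|v\|,\qquad\|D^2\Xi\|\le C\varsigma h^2.\tag{3}$$
For the lower bound, use the layer nearest to $h$ and the orthogonality of $\Psi$ and $D\Psi\,v$. The purpose of the layers is to keep $D\Xi$ well conditioned up to the boundary of its support.

Let $\phi_{i,\ell}$ be independent centered Gaussian fields with covariance $\langle\Xi(\zeta),\Xi(\zeta')\rangle$.

**Fine masks.** These handle finite differences near the boundary of a coarse mask. If $\mu=0$, set $\psi_i=0$.

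Otherwise put $M=kd/\mu\ge d^2$, so that $Q\le M^2$. Partition $\mathbb R$ into cells of length $M^{-6}$. The *margin* of a cell consists of two equal end intervals that make up a fraction $M^{-4}$ of it. In each cell inside $[-M^3,M^3]$ place a smooth bump with values in $[0,1]$. The bump is supported in the cell, equals $1$ off the margin, and has first and second derivatives at most $CM^{20}$. Let $\psi_i$ be $M^{-22}$ times the sum of these bumps with independent standard Gaussian coefficients.

Write $z_1$ for the first coordinate of $z$. The hard instance is
$$f_i(x)=F(x)+\frac{\kappa k^2}{\sqrt d}\sum_\ell\phi_{i,\ell}(\pi_\ell(x))+\psi_i(z_1),$$
where $\kappa$ is a small universal constant. All masks and secrets are independent.

**Lemma 2.** *With probability at least $0.99$, each $f_i$ is $C$-smooth, $f(0)-\inf f\le CT$, and everywhere*
$$\|\nabla f_i-\nabla f\|\le k\epsilon_0,\qquad\|\nabla f-\nabla F\|<\epsilon_0.$$

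**Proof:** Let $G$ be the Gaussian field with feature map $\Psi$. Consider $G$, $\partial_vG$ and $\partial_v^2G$, indexed by $\|\zeta\|\le j^2$ and $\|v\|\le1$. These processes have variance at most $3$. Their canonical metrics are at most $C$ times the Euclidean metric, in dimension at most $2d$.

Dudley's entropy bound gives expected suprema at most $C\sqrt{d\log(2j)}$. By the Borell–TIS inequality, the suprema are at most $C\sqrt{dj}$ with probability at least $1-e^{-dj}$. Both tools are in [18].

The factor $e^{-j}$ absorbs all powers of $j$. Hence, with probability at least $1-2e^{-d}$, the field $\phi_{i,\ell}$ is $C^2$ on the whole space, with gradient and Hessian at most $C\sqrt d$. The field $n^{-1/2}\sum_i\phi_{i,\ell}$ has the same law. Take a union bound over $i$ and $\ell$.

If $\|\pi_\ell(x)\|<1$, then $|y-(\ell-\frac12)k|<4k$, so at most eight blocks contribute at any point. The coarse part of $f_i$ therefore has gradient at most $C\kappa k$ and Hessian at most $C\kappa$. The coarse part of $f$ has gradient at most $C\kappa k/\sqrt n\le C\kappa$.

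With probability at least $1-4nM^9e^{-M^2/2}$, all Gaussian coefficients of the fine masks are at most $M$ in absolute value. Then $|\psi_i'|,|\psi_i''|\le C/M$.

A small $\kappa$ now gives both gradient bounds. The gap bound follows from Lemma 1, because $f-F$ is $1$-Lipschitz. □

### A.3 The order of discovery

Treat the output as one more listed point, in a final round. A listed point *hits* a secret if the corresponding variable ($z$, $s_t$ or $\xi_\ell/k$) is within $0.7$ of it. If a probe does not hit a secret, the lock of that secret vanishes near the segment $[x,x+\mu u]$. If it does not hit $e_\ell$, the coarse masks of block $\ell$ vanish there too.

If $\|\zeta-a\|\le0.7$ and $\|a\|=1$, then $\langle a,\zeta/\|\zeta\|\rangle\ge\sqrt{0.51}$. So a fixed point hits a uniform secret in dimension $m$ with probability at most $e^{-m/4}$.

**Lemma 3.** *With probability at least $0.99$, both statements hold.*

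*(a) In the sequence $w_1,v_1,\dots,w_T,v_T$, every secret after the first is hit only if its predecessor was hit in an earlier round.*

*(b) Each $e_\ell$ is hit only if some $v_t$ with $\ell(t)=\ell-1$ was hit in an earlier round.*

**Proof:** Write the sequence as $o_1,\dots,o_{2T}$ and fix $r\ge2$. Expand $F$ into products, and delete every product that involves one of $o_r,\dots,o_{2T}$. By inspection, each deleted product contains the lock of one of $o_{r-1},\dots,o_{2T}$.

Couple the modified and true runs by using the same randomness. They agree up to and including the list of the first round that hits one of $o_{r-1},\dots,o_{2T}$. The modified run is independent of $o_r,\dots,o_{2T}$. So that list hits one of $o_r,\dots,o_{2T}$ with probability at most $2T(Q+1)e^{-d_0/4}$.

For (b), delete the products and masks that involve $e_\ell$. They vanish unless $e_\ell$ or some $v_t$ of block $\ell-1$ is hit, so the same argument applies. The total failure probability is at most $6T^2(Q+1)e^{-d_0/4}\le0.01$. □

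### A.4 Fresh directions cannot cancel the masks

Fix a block $\ell$. Given the secrets, the masks $(\phi_{i,\ell},\psi_i)_{i\le n}$ contribute a linear Gaussian functional to the answer of probe $p$. Let $a_p$ be its feature vector. The coarse part of $a_p$ is
$$\frac{\kappa k^2}{\sqrt d}\cdot\frac{\Xi(\pi_\ell(x+\mu u))-\Xi(\pi_\ell(x))}{\mu},$$
read as a derivative when $\mu=0$. The fine part is orthogonal to it and has one coordinate per bump. Probes of different components have orthogonal features.

Call the probes $1,\dots,r$ *nondegenerate for $\ell$* if, for all real coefficients $\gamma_p$,
$$\Big\|\sum_{p\le r}\gamma_pa_p\Big\|^2\ge\frac{c_0k^2}{d}\sum_{p\le r,\ p\text{ central for }\ell}\gamma_p^2.\tag{4}$$

**Lemma 4.** *There are universal constants $\alpha,c_0>0$ such that the following holds with probability at least $0.99$, simultaneously for all $\ell$ and $r$. If no component has more than $\alpha d$ visits to block $\ell$ among probes $1,\dots,r$, then these probes are nondegenerate for $\ell$.*

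**Proof:** Condition on the instance. By orthogonality, it suffices to treat the probes of one component. That component occurs at most once per round, so each of its directions is uniform given all earlier rounds and the current list.

Put $\Lambda=30\log M$ if $\mu>0$, and $\Lambda=\infty$ if $\mu=0$. Call a visit *interior* if $h(\pi_\ell(x))\le\Lambda$. Central probes are interior and have $\varsigma\ge c$.

For $\mu>0$, the bound $M\ge d^2$ gives
$$\mu\Lambda^2/k=d\Lambda^2/M\le d^{-1/2}.$$
Along a segment that meets the support, $1-\|\pi_\ell\|^2$ varies by at most $4\mu/k$. Hence, if $h\le\Lambda$ at one point of a segment, then $h$ stays within $1$ of that value on the whole segment.

*Step 1: interior probes.* Let $P$ be the linear part of $k\pi_\ell$. By (3) and Taylor's theorem, the coarse feature of an interior probe is
$$\frac{\kappa k\varsigma_p}{\sqrt d}\,(R_pu_p+\eta_p),\qquad R_p=\frac{D\Xi(\pi_\ell(x_p))\,P}{\varsigma_p},\qquad\|\eta_p\|\le\frac C{\sqrt d}.$$
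The operator $R_p$ is determined before $u_p$ is drawn, and $\|R_p\|\le C$.

Except with probability $Qe^{-cd}$, the $z$-part of every direction has norm at least $1/2$. Then (3) gives $\|R_pu_p\|\ge c_*$ for a universal $c_*\in(0,1)$.

Relabel the first $m=\lfloor\alpha d\rfloor$ interior probes as $1,\dots,m$, padding with zero operators if there are fewer. Fix a unit vector $\gamma\in\mathbb R^m$ and put
$$V_j=\sum_{p\le j}\gamma_pR_pu_p,\qquad X_j=\|V_j\|^2-\sum_{p\le j}\gamma_p^2\|R_pu_p\|^2.$$
Then $X_j-X_{j-1}=2\gamma_j\langle R_j^*V_{j-1},u_j\rangle$, so $X$ is a martingale.

Stop it when $|X_j|$ first exceeds $c_*^2/4$. Until then $\|V_{j-1}\|\le C$, so the $j$th increment is conditionally sub-Gaussian with variance proxy $C\gamma_j^2/d$. Therefore
$$\mathbb P(|X_m|>c_*^2/4)\le2e^{-cd}.$$

Now $X_m$ is the quadratic form of the off-diagonal part of the Gram matrix of the vectors $R_pu_p$. The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^m$ points. For small $\alpha$, the off-diagonal part therefore has norm at most $c_*^2/2$, except with probability $e^{-cd}$.

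Also $\|\sum\gamma_p\eta_p\|\le C\sqrt\alpha\,\|\gamma\|$. After decreasing $\alpha$, we obtain for all coefficients on these interior probes
$$\Big\|\sum_{p\text{ interior}}\gamma_pa_p^{\rm coarse}\Big\|^2\ge\frac{ck^2}d\sum_{p\text{ interior}}\varsigma_p^2\gamma_p^2.\tag{5}$$
If $\mu=0$, all other features vanish, and (4) follows.

*Step 2: the remaining probes when $\mu>0$.* Call $x$ the start of a probe and $x+\mu u$ its end. Assign points to cells by their coordinate $z_1$.

Given the past, the $z_1$-coordinate of the end has density at most $\sqrt d/\mu\le M$. The cells it can reach have total length at most $1$. Consider the event that it falls in a margin, in the cell of its own start, or in the cell of an earlier start or end of this component. This has probability at most
$$M(M^{-4}+2M^2M^{-6})=3M^{-3}.$$
With probability at least $1-3/M$, it happens to no probe of the run. Assume this from now on.

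Call $p'$ a *child* of $p$ if it starts in the cell where $p$ ends. Children come later than their parent, and each probe has at most one parent.

Put $\Sigma=\sum_{p\le r}\gamma_pa_p$. If the end cell of $p$ carries a bump, the coordinate of $\Sigma$ at that bump is
$$\frac{M^{-22}}{\mu}\Big(\gamma_p-\sum_{p'\text{ child of }p}\vartheta_{p'}\gamma_{p'}\Big),\qquad\vartheta_{p'}\in[0,1].$$

Suppose the segment of $p$ meets the support of the coarse mask. Then $p$ and all its descendants end within $|z_1|\le50k+1+M^2$, where every cell carries a bump. Solving the recursion over the at most $M^2$ descendants and applying Cauchy–Schwarz gives
$$|\gamma_p|\le M\cdot\mu M^{22}\|\Sigma\|\le M^{23}\|\Sigma\|.$$

If this $p$ is not interior, then $h\ge\Lambda-1$ wherever its segment meets the support. By (3), its coarse feature has norm at most $Ck\Lambda^2e^{-\Lambda}\le M^{-27}$. Probes whose segments miss the support have zero coarse feature.

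The non-interior probes thus contribute at most $M^2M^{23}M^{-27}\|\Sigma\|\le\|\Sigma\|$ to the coarse part of $\Sigma$. So the left side of (5) is at most $4\|\Sigma\|^2$, which gives (4). A union bound over components and blocks finishes the proof. □

### A.5 The cost of one stage

Let $\tau_t$ be the number of the first listed point that hits $w_t$. Let $\rho_t$ be the number of the first that hits $v_{t-1}$, with $\rho_1=1$. Put $N=\lfloor c_1dk^2\rfloor$ for a small universal constant $c_1$.

**Lemma 5.** *For each $t$, the probability that $\tau_t<\rho_t+N$ and that probes $1,\dots,\tau_t-1$ are nondegenerate for $\ell(t)$ is at most $1/100$.*

**Proof:** Put $\ell=\ell(t)$. Condition on the algorithm's internal randomness, on all secrets except $w_t$, and on the coarse masks of the other blocks.

Let $\mathbb P_1$ be the experiment in which the term containing $Z_t\tilde S_t$ is deleted from $F$. It agrees with the true experiment through the list and the directions of the first round that hits $w_t$. Let $\mathbb P_0$ be the experiment in which $H_t$ is also deleted. Under $\mathbb P_0$ the run is independent of $w_t$.

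In each round, reveal the list and the directions first, and then reveal the answers one at a time. Halt just before answer $p$ if $p\ge\rho_t+N$ or if probes $1,\dots,p$ violate (4). Let $E$ be the event that a point listed in the halted run hits $w_t$. The probability in the lemma is at most $\mathbb P_1(E)$, whereas
$$\mathbb P_0(E)\le(Q+1)e^{-d/8}\le e^{-d/16}.$$

Given $w_t$, the two experiments differ only in the contribution $m_p$ of $H_t$ to each answer. We have $m_p=0$ unless $p$ is central and $p\ge\rho_t$. By (4), the answered probes satisfy, for all $\gamma$,
$$\Big|\sum\gamma_pm_p\Big|^2\le\frac d{c_0k^2}\Big(\sum m_p^2\Big)\Big\|\sum\gamma_pa_p\Big\|^2.$$
Hence there is a vector $a^*$ in the span of their features with
$$\langle a^*,a_p\rangle=m_p,\qquad\|a^*\|^2\le\frac d{c_0k^2}\sum m_p^2.$$

Apply Gram–Schmidt to the features in order. If $a_p$ adds a new basis vector, its answer reveals one new Gaussian coordinate. Given the past, that coordinate is standard normal under $\mathbb P_0$. Under $\mathbb P_1$ it is shifted by the corresponding coordinate of $a^*$, which depends only on the features and shifts up to $p$. If $a_p$ adds no new vector, its answer is the same function of the earlier answers in both experiments, because $a^*$ exists.

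The chain rule, applied to the joint law of $w_t$ and the halted run, therefore gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\tfrac12\mathbb E_1\|a^*\|^2\le\frac{Cd}{k^2}\,\mathbb E_1\sum_{\rho_t\le p<\rho_t+N}m_p^2.$$

The gradient and Hessian of $H_t$ are bounded by $C$, so $|m_p|\le|\langle\nabla H_t(x_p),u_p\rangle|+C\mu$. Both $x_p$ and the condition $\rho_t\le p<\rho_t+N$ are determined before $u_p$ is drawn. Each of the at most $N$ terms thus has conditional mean at most $C/d$, and $\mathrm{KL}\le Cc_1d$.

Data processing to the indicator of $E$ gives
$$\mathbb P_1(E)\le\frac{\mathrm{KL}+\log2}{\log(1/\mathbb P_0(E))}\le\frac{Cc_1d+\log2}{d/16}\le\frac1{100}$$
for small $c_1$ and large $d$. □

### A.6 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proposition 1.** Let $\mathcal G$ be the event that the algorithm succeeds and the conclusions of Lemmas 2–4 hold. On $\mathcal G$ the output has $\|\nabla F\|<2\epsilon_0$, so it hits $v_T$ by Lemma 1. By Lemma 3,
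$$\tau_1<\dots<\tau_T\le Q,\qquad\rho_t>\tau_{t-1},$$
where we set $\tau_j=0$ for $j\le0$.

Call stage $t$ of block $\ell$ *fast* if
$$\tau_t-\tau_{t-1}\le N\qquad\text{and}\qquad\tau_t-\tau_{(\ell-2)k}\le W.$$

Every visit to block $\ell$ comes after probe $\tau_{(\ell-2)k}$. This is trivial for $\ell\le2$. For $\ell\ge3$ a visit hits $e_\ell$, and Lemma 3 applies.

For a fast stage, the visits to its block before $\tau_t$ therefore lie within $W$ consecutive probes. Balance and Lemma 4 show that the event of Lemma 5 occurs. Hence each stage is fast on $\mathcal G$ with probability at most $1/100$. By Markov's inequality,
$$\mathbb P(\mathcal G\text{ and at least }T/2\text{ stages are fast})\le0.02.$$

On $\mathcal G$, at most $Q/N$ stages violate the first condition. The intervals $(\tau_{(\ell-2)k},\tau_{\min\{\ell k,T\}}]$ cover each probe at most twice. So at most $2Q/W$ blocks contain a stage that violates the second condition. Since $n\ge k^2\min\{k,T\}$, the number of stages that are not fast is at most
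$$\frac QN+\frac{2Q\min\{k,T\}}W\le\frac{CQ}{dk^2}.$$
This is below $T/2$ when $Q\le c\,dk^2T$.

Thus $\mathbb P(\mathcal G)\le0.02$, and the overall success probability is at most $0.05$. Some instance satisfying the conclusions of Lemma 2 therefore has success probability at most $0.05/0.99<1/10$. □

**Theorem 1.** Replace $f_i(x)$ by $(\epsilon/\epsilon_0)\,r\,f_i(x/r)$ with $r=C\epsilon/(\epsilon_0L)$ and $C\ge1$ large. The new components are $L$-smooth, their variance is at most $k^2\epsilon^2$, and the gap is at most $CT\epsilon^2/L$. A probe with parameter $\mu$ corresponds to a normalized probe with parameter $\mu/r\le1/d$. Choose
$$T=\Big\lfloor\frac{cL\Delta}{\epsilon^2}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac\sigma\epsilon,\ \max\big\{n^{1/3},\sqrt{n/T}\big\}\Big\}\Big\rfloor.$$
Then $T,k\ge1$ and $k^2\min\{k,T\}\le n$, and A1–A3 hold. Proposition 1 gives
$$Q^*\ge c\,dk^2T\ge c\,d\min\big\{\sigma^2T/\epsilon^2,\ \max\{n^{2/3}T,\,n\}\big\}.\qquad\square$$

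**Corollary 1.** For small $c_A$ and large $C_A$, condition (1) holds. Since $b\le n^{2/3}$, Theorem 1 gives $Q^*\ge c\,db^2/c_A$. This exceeds $Adb^2=AbK$ when $c_A$ is small. □

### A.7 Proofs of Theorems 2 and 3

By A1, $Y=\langle\nabla f_i(x),u\rangle+e$ with $|e|\le L\mu/2\le\epsilon'/(2d)$.

**Descent.** All methods use the normalized step of Algorithm 1, with an arbitrary unit direction if $g_t=0$. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac{\epsilon'}L\big(\|\nabla f(x_t)\|-2\|g_t-\nabla f(x_t)\|\big)+\frac{\epsilon'^2}{2L}.$$
Suppose that, for all $t$,
$$\mathbb E\|g_t-\nabla f(x_t)\|\le5\epsilon'+\tfrac14\mathbb E\|\nabla f(x_t)\|.\tag{6}$$
Summing over $t$ gives $\mathbb E\|\nabla f(\bar x)\|\le23\epsilon'$. The output is then $\epsilon$-stationary with probability at least $0.77$. It remains to check (6), the costs, and balance.

**ZO-SGD.** For uniform $i$ and $u$, the vector $d\langle\nabla f_i,u\rangle u$ has mean $\nabla f$ and second moment at most $d(\sigma^2+\|\nabla f\|^2)$. An average of $b=\lceil d\sigma^2/\epsilon'^2\rceil$ independent estimates $dYu$ has expected error at most $\sqrt{d/b}\,(\sigma+\|\nabla f\|)+\epsilon'/2$. This gives (6) with $O(d\sigma^2L\Delta/\epsilon^4)$ probes.

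**Least squares.** Let the rows of $U$ be $2d+1$ independent uniform directions. Scale them by independent $\chi_d$ variables to obtain a standard Gaussian matrix $G$. Then $\mathbb E[G^\top G\mid U]=dU^\top U$. Jensen's inequality and the inverse Wishart mean give
$$\mathbb E\operatorname{tr}(U^\top U)^{-1}\le d\,\mathbb E\operatorname{tr}(G^\top G)^{-1}=d.$$
The least-squares estimate of $\nabla f_i(x)$ therefore has mean squared error at most $d(2d+1)L^2\mu^2/4\le\epsilon'^2$.

**Algorithm 1.** Put $r_i=\nabla f_i(x_t)-J_i$ and $V=\frac1n\sum_i\|r_i\|^2$. An update changes $\|r_i\|^2$ by $e^2-\langle r_i,u\rangle^2$. So the next value $V'$ satisfies
$$\mathbb EV'\le\Big(1-\frac1{nd}\Big)\mathbb EV+\frac{\epsilon'^2}{4nd}.$$

Let $D=4n^{1/3}$. Suppose $\mathbb EV\le D^2\epsilon'^2$ at the start of an iteration, as it is at $t=0$. The bound then holds throughout the iteration. At its end,
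$$\frac{\mathbb EV}{\epsilon'^2}\le\frac14+e^{-n^{-1/3}}\Big(D^2-\frac14\Big)\le D^2-\frac2D\Big(D^2-\frac14\Big)\le(D-1)^2.$$
The step increases $\sqrt V$ by at most $\epsilon'$, so the bound persists.

A recorded vector differs from $\nabla f(x_t)$ by
$$\Big(d\langle r_i,u\rangle u-\frac1n\sum_jr_j\Big)+d\,e\,u.$$
The bracket is a martingale difference with conditional second moment at most $dV$. The average of $\lceil dn^{2/3}\rceil$ recorded vectors thus has expected error at most $4\epsilon'+\epsilon'/2$. This gives (6) with $O(nd+dn^{2/3}K)$ probes.

**Recursive methods.** Put $m=\lceil\sqrt n\rceil$. Every $m$ iterations, reset $g_t$ to the average of the least-squares estimates from $2d+1$ cyclic passes. Its expected error is at most $\epsilon'$. In the other iterations, add a mini-batch of differences to $g_{t-1}$, as in SPIDER [5].

For (a), average $dm$ independent vectors
$$d\,[Y(i,x_t,u)-Y(i,x_{t-1},u)]\,u.$$
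Each has second moment at most $4d\epsilon'^2$. Its mean is $\Gamma(x_t)-\Gamma(x_{t-1})$, where $\Gamma(x)=\mathbb E[dY(i,x,u)u]$ is within $\epsilon'/2$ of $\nabla f(x)$. The means telescope. The reset, the bias and the martingale noise therefore contribute at most $\epsilon'$, $\epsilon'$ and $2\epsilon'$, respectively.

For (b), sample $3m$ components. For each, take the difference of independent least-squares estimates at $x_t$ and $x_{t-1}$, and average these differences. Each difference has second moment at most $9\epsilon'^2$. The means telescope again, with bias at most $\epsilon'$ at each end. The expected error is at most $(3+\sqrt3)\epsilon'$.

Both methods satisfy (6) and use $O(nd+d\sqrt n\,K)$ probes.

**Balance.** Under (1), the cheaper method in Theorem 2 and the method in (a) each use $O(nd^2)$ probes. In a window of $W$ probes, cyclic passes give a component at most $\alpha d/4+1$ probes. By Chernoff's bound, uniformly sampled indices, used once or twice each, give it more than $\alpha d/2$ probes with probability at most $e^{-cd}$. A union bound over components and windows shows that the run is balanced with probability at least $0.99$. The success probability is therefore at least $0.76$. □
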